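# NEURAL NETWORKS: A SHORT PROOF THAT THE OPTIMAL NON-LINEARITY IS LINEAR, EXPONENTIAL OR LOGISTIC

Claude

*Autonomous unpublished manuscript*

**Abstract.** Which activation functions can be optimal? Kreinovich and Quintana showed that a final, shift-invariant criterion leaves only linear, exponential and logistic ones. Their proof relies on a classification of transformation groups and on the general solution of a cross-ratio functional equation.

We give a short proof that needs neither result. It also explains why there are three answers: the range of the function is a line, a half-line or a bounded interval, and each kind of range forces one formula.

## 1. FORMULATION OF THE PROBLEM.

A neuron applies a fixed function $f$ to a weighted sum of its inputs. The classical choice is the logistic function $s_0(y)=1/(1+e^{-y})$. Theorem 1 of [Kreinovich Quintana 1991] explains this choice by symmetry. Functions that differ by a rescaling of the output are collected into a family. If a criterion selects exactly one family and is unaffected by shifts of the input, then the selected functions are linear, exponential or logistic.

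**Why look for another proof?** The conclusion is elementary, but the original argument sends the reader to the literature for both of its difficult steps:

(a) showing that every rescaling is *fractional-linear*, i.e., of the form $(Ax+B)/(Cx+D)$ with $AD\ne BC$;

(b) finding the functions $f$ for which every shift $f(y+a)$ is a fractional-linear function of $f(y)$.

Our aim is to carry out both steps in full, by calculus and elementary algebra.

## 2. WHAT IS KNOWN.

Step (a) goes back to [Lie 1880]. Kreinovich and Quintana take it from [Guillemin Sternberg 1964] and [Singer Sternberg 1965], and refer to [Kreinovich 1987] for a one-dimensional proof. For (b), they quote Theorem 2.3.2 of [Aczél 1966], remove the solutions that have poles, and convert the remaining ones to the required form.

There is also a more direct route. For (a), one shows that the infinitesimal transformations are polynomials, bounds their degree by 2, integrates them, and uses connectedness to reach the whole group. For (b), one shows that the coefficients are differentiable in $a$, derives a Riccati equation $f'=c_0+c_1f+c_2f^2$, integrates it case by case, and again removes the solutions with poles. This is the simplest earlier argument that we know. For treatments in this spirit and related applications, see [Nguyen Kreinovich 1997], [Zapata Kosheleva Kreinovich 2014] and [Urenda et al. 2020]. (Our outline is from memory, and individual treatments may differ in detail.)

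**What do we borrow?** The observation that a unique optimum inherits the symmetry of the criterion comes from [Kreinovich 1990] and [Kreinovich Quintana 1991]. Recovering a map as a quotient of two vector fields is also a known device: see the proof of Proposition 3.2 in [Casale et al. 2020], where it is used together with Lie's classification. A related link between polynomial vector fields and birational maps appears in [Koecher 1969]. The nilpotency of a matrix similar to its double, and the normal forms $x+c$ and $cx$ of fractional-linear maps, are standard. Our contribution is to arrange these ingredients so that the computations listed above become unnecessary.

## 3. WHAT WE PROPOSE

### 3.1. Motivations.

**Compute the rescaling directly.** Conjugating translations and dilations by a rescaling $g$ produces the infinitesimal transformations $1/g'$ and $g/g'$. Once these are known to be polynomials, their quotient $g$ is rational. So is $g^{-1}$, and this settles (a). No degree bound, integration or connectedness is needed.

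**Look at the range.** A shift of the input induces an increasing bijection of the range of $f$, and such a bijection preserves the ends of the range. This determines its form and settles (b). We need no information on how the bijection depends on the shift, and no extraneous solutions arise.

**Allow poles in rescalings.** Kreinovich and Quintana define transformations on the whole real line, but their proof admits fractional-linear ones, which may have a pole. The definitions below cover both readings. As in their proof, activation functions must be defined everywhere.

### 3.2. Definitions and the main result.

A *transformation* is a smooth real function defined at all but finitely many real points, with removable singularities filled in. In a group of transformations, the unit is the identity map, and $(gh)(x)=g(h(x))$ for all but finitely many $x$. Such a group $G$ is *appropriate* if it is a finite-dimensional Lie group and:

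(A) the pairs $(g,x)$ for which $g(x)$ is defined form an open subset of $G\times\mathbb R$, on which $g(x)$ is smooth;

(B) $G$ contains the linear maps $x\mapsto kx+c$, $k>0$, as a Lie subgroup.

Take an appropriate group $G$ and a differentiable non-constant function $f_0:\mathbb R\to\mathbb R$. The everywhere defined functions $g\circ f_0$, $g\in G$, form a *family*. Different families may come from different groups. Replacing each member $f(y)$ of a family $F$ by $f(y+a)$ gives a family, denoted by $F+a$.

Let $\Phi$ be any set of families that is closed under these shifts, for example the set of all families. A *criterion* is a reflexive relation $\succeq$ on $\Phi$, read as "better than or equivalent to". A family $F$ is *optimal* if $F\succeq H$ for all $H\in\Phi$. The criterion is *final* if exactly one family is optimal. It is *shift-invariant* if $F\succeq H$ implies $F+a\succeq H+a$ for all $a$.

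**THEOREM 1.** *Let $F$ be the optimal family of a final, shift-invariant criterion. Then each $f\in F$ has one of the forms*
$$\alpha+\beta y,\qquad \alpha+\beta e^{Ky},\qquad \alpha+\beta s_0(Ky+l),$$
*with real constants $\alpha,\beta,K,l$.*

*Comment.* This contains Theorem 1 of [Kreinovich Quintana 1991]: take their set of families as $\Phi$, and let $F\succeq H$ mean "$F>H$ or $F\sim H$". Their assumptions that the groups are connected and the criterion is transitive are not needed.

(Proofs are in Section 5.)

## 4. RELATED RESULTS

**4.1. Bounded functions.** To choose a transformation that keeps the weights bounded during training, Kreinovich and Quintana consider families generated by functions $f_0$ with values in a fixed interval $[-\Delta,\Delta]$. Their Theorem 5 follows as well.

**THEOREM 2.** *For a final, shift-invariant criterion on these families, each bounded member of the optimal family has the form $\alpha+\beta s_0(Ky+l)$.*

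**4.2. Can the list be shortened?** It cannot. Let $G$ consist of the fractional-linear maps with $AD-BC>0$, and let $f_0(y)$ be $y$ or $e^y$. Every shift of $f_0$ is an increasing linear function of $f_0$, so the resulting family is fixed by shifts. Ranking it first, with all other families tied, gives a final, shift-invariant criterion. The first family contains $y$. The second contains both $e^y$ and $s_0(y)=e^y/(1+e^y)$.

## 5. PROOFS.

**Proof of Theorem 1.** Part 1 is step (a). Part 2 turns optimality into a functional equation, and part 3 solves it.

**1. Every element of an appropriate group $G$ is fractional-linear.**

For a smooth curve $h_t$ in $G$ with $h_0$ the identity, call $v(x)=\frac{\partial}{\partial t}h_t(x)\big|_{t=0}$ its *velocity*. By (A), $v$ is smooth on $\mathbb R$ and is a linear function of the tangent vector of the curve at $t=0$. So the velocities form a finite-dimensional linear space $L$. By (B), $L$ contains $1$ and $x$, the velocities of $x+t$ and $e^tx$.

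Let $g\in G$, and let $w$ be the velocity of $k_t=g^{-1}h_tg$. For $x$ in the domain of $g$ and small $t$, we have $g(k_t(x))=h_t(g(x))$; the finitely many exceptions allowed in the group law are removed by continuity. Differentiating at $t=0$, we find that for every $g\in G$ and $v\in L$ there is a $w\in L$ with
$$g'(x)\,w(x)=v(g(x)).\tag{1}$$

Apply (1) first to $g(x)=x+c$ and $g(x)=2x$. It shows that if $v\in L$, then $v(x+c)$ and $v(2x)$ lie in $L$. A finite-dimensional space of functions is closed under pointwise limits, so taking difference quotients gives $v'\in L$. Thus $Tv=v'$ and $(Sv)(x)=v(2x)$ are operators on $L$, with $S$ invertible and $S^{-1}TS=2T$. The finite set of complex eigenvalues of $T$ is therefore closed under doubling, so it is $\{0\}$. Hence $T$ is nilpotent, which means that all elements of $L$ are polynomials.

Now apply (1) to an arbitrary $g\in G$, with $v=x$ and $v=1$. We get polynomials $p$ and $q$ such that
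$$g'p=g,\qquad g'q=1.$$
So $g=p/q$ is rational, and likewise $g^{-1}$ is rational. The degree of a rational function (the larger of the degrees of its numerator and denominator in lowest terms) is multiplicative under composition. Since $g^{-1}\circ g$ has degree 1, so does $g$.

**2. Shifts of $f$ are fractional-linear functions of $f$.**

For every $H\in\Phi$ we have $F\succeq H+(-a)$, and hence $F+a\succeq H$. So $F+a$ is optimal, and finality gives $F+a=F$.

Let $f=g\circ f_0\in F$. By part 1, $f$ is differentiable and non-constant. Its shift $f(y+a)$ lies in $F$, so it equals $h(f_0(y))$ for some $h\in G$. The fractional-linear map $g_a=hg^{-1}$ then satisfies
$$f(y+a)=g_a(f(y))\quad\text{for all }y.\tag{2}$$
The left side is finite, so $g_a$ has no pole in the range $I=f(\mathbb R)$.

**3. The range determines the formula.**

Let $f$ be any differentiable non-constant function that satisfies (2), for each $a$, with some fractional-linear $g_a$. Differentiating in $y$ gives
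$$f'(y+a)=g_a'(f(y))\,f'(y).\tag{3}$$
If $f'$ vanished at one point, then by (3) it would vanish everywhere. So $f'$ has no zeros. By Rolle's theorem $f$ is injective, hence strictly monotone, and $I$ is an open interval. On $I$ we have $g_a(x)=f(f^{-1}(x)+a)$. Thus, for $a\neq0$, *the map $g_a$ is an increasing bijection of $I$ with no fixed point in $I$.*

If $r$ is fractional-linear with no pole in $I$, then $r\circ f$ also satisfies (2), with $rg_ar^{-1}$ in place of $g_a$. A linear $r$, with slope of either sign, also preserves the three forms in the theorem. So we may assume that $I$ is $\mathbb R$, $(0,\infty)$ or $(0,1)$.

*The line.* If $I=\mathbb R$ and $a\ne0$, then $g_a$ has no real pole, so it is linear. It has no fixed point, so its slope is 1. By (3), $f'$ is constant, and $f$ is linear.

*The half-line.* If $I=(0,\infty)$, then the increasing bijection $g_a$ tends to $0$ at $0$ and to $\infty$ at $\infty$. Being fractional-linear, it equals $c_ax$ for some $c_a>0$. Dividing (3) by (2) shows that $f'/f=(\ln f)'$ is constant. So $f(y)=e^{Ky+l}$.

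*The bounded interval.* If $I=(0,1)$, then $f/(1-f)$ satisfies (2) and has range $(0,\infty)$. By the previous case it equals $e^{Ky+l}$. So $f(y)=s_0(Ky+l)$. Q.E.D.

*Comments.* Conditions (A) and (B) express the usual meaning of a Lie group of transformations that contains the linear maps. Weaker readings lead to the same result.

1. In (A), class $C^1$ is enough. The velocities are then continuous, and translations act on $L$ as a continuous one-parameter matrix group $e^{tM}$. So $v(t)=(e^{tM}v)(0)$ is smooth after all.

2. For connected $G$, the words "as a Lie subgroup" in (B) are automatic. By (A), the increasing linear maps form a closed subgroup, which is therefore a Lie subgroup. Reading off $k$ and $c$ is a smooth bijective homomorphism from it to the usual $kx+c$ group, and hence an isomorphism of Lie groups.

**Proof of Theorem 2.** A shift does not change the range of $f_0$, so these families form a set closed under shifts, and Theorem 1 applies. A non-constant function of either of the first two forms is unbounded. Q.E.D.
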